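# A Necessary and Sufficient Condition for Fixed-Stepsize Forward-Backward Splitting in $\Re^r$, with Applications to Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabay [8] and Tseng [16] proved that forward-backward splitting converges when the forward operator is cocoercive. We determine exactly which continuous monotone forward operators on $\Re^r$ admit a fixed stepsize for which the algorithm converges with every maximal monotone backward operator, whenever a solution exists. They are the Lipschitz continuous operators whose squared curl in each two-dimensional plane is at most a constant times their divergence in that plane. This condition is strictly weaker than cocoercivity. The associated constant determines the largest admissible stepsize to within an absolute factor. We apply the result to strongly convex-concave saddle point problems, separable variational inequalities, and nonsymmetric matrix splittings. We also show that it does not extend to dynamic stepsizes: for two copies of any monotone linear map that is not cocoercive, alternating between any two distinct stepsizes can cause divergence.

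KEY WORDS: maximal monotone operator, forward-backward splitting, cocoercivity, alternating minimization

## 1. Introduction

Many decomposition methods come from writing a problem in the form

$$0\in \Pi(p)+\Psi(p), \tag{1.1}$$

where $\Pi:\Re^r\to\Re^r$ is a monotone function that is easy to evaluate and $\Psi$ is a maximal monotone operator whose resolvent is easy to evaluate. The simplest method that uses this structure is the forward-backward iteration

$$p(t+1)=[I+c\Psi]^{-1}[I-c\Pi]\,p(t),\qquad t=0,1,\ldots, \tag{1.2}$$

with stepsize $c>0$. When $\Psi$ is the normal cone operator of a convex set, this is the projection method for variational inequalities.

Call $\Pi$ *cocoercive* with modulus $\beta>0$ if

$$\langle \Pi(p)-\Pi(q),p-q\rangle\ge\beta\|\Pi(p)-\Pi(q)\|^2\qquad\forall\,p,q.$$

Under this hypothesis Gabay [8] proved that (1.2) converges for $c<2\beta$. Tseng [16] allowed the stepsize to vary. From this result he derived the alternating minimization algorithm, a class of matrix splitting algorithms, and a decomposition method for variational inequalities.

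Some hypothesis beyond monotonicity is needed, since (1.2) diverges when $\Psi=0$ and $\Pi$ rotates the plane by a right angle. Cocoercivity has remained the standard one (see [1, 21]). It is restrictive, however. The Lagrangian operator $(x,y)\mapsto(\nabla f(x)-A^Ty,\,Ax-b)$ is never cocoercive if $A\neq0$, even for a strongly convex quadratic $f$.

The usual remedies change either the problem or the algorithm. One can assume that $\Pi+\Psi$ is strongly monotone [5], move the skew part of an affine operator into the backward step [17], or average the iterates and let the stepsizes vanish [13]. One can also add a correction to each iteration, as in the extragradient, forward-backward-forward and reflected methods [10, 11, 15, 18]. For certain saddle point problems with bilinear coupling, uncorrected iterations have been analyzed by special Lyapunov functions [6, 9]. We know of no earlier condition on $\Pi$ that is both necessary and sufficient for (1.2) itself.

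In this paper we give one. We define a number $\kappa(\Pi)\in[0,\infty]$ from the $2\times2$ compressions of the Jacobian of $\Pi$ and prove the following for every continuous monotone $\Pi$.

- If $c\,\kappa(\Pi)\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant, then (1.2) converges for every maximal monotone $\Psi$ for which (1.1) is solvable.
- If $c\,\kappa(\Pi)>2$, then (1.2) fails for some $\Psi$ that is, up to a constant vector, the normal cone operator of a line segment or a two-dimensional disc.

Thus, up to an absolute factor in the stepsize, the only obstructions are overshooting along a line and spiraling in a plane. We have not tried to compute $\varepsilon_0$, and our proof of convergence of the iterates uses the finite dimension.

The classical proof shows that the distance to each solution decreases. Under our condition this distance can increase, and the increase is governed by the circulation of $\Pi$ along the path of the iterates. We bound the circulation on each time scale separately, and then show by counting dimensions that the bounds are summable. Three of our tools are borrowed. Using monotonicity between all pairs of iterates, with weights depending on the time lag, is the idea behind the multipliers of Zames and Falb [20]. Averaging points of a monotone graph is the transportation formula of [4]. Estimating an area by successive coarsenings of a path is familiar from the theory of the Young integral [19].

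In §2 we state the criterion and prove its necessity. Sufficiency is proved in Appendix A. In §3 and §4 we give applications, and in §5 we consider dynamic stepsizes.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and matrices carry the operator norm. For a nonempty closed convex set $X$, we write $N_X$ for its normal cone operator and $[\,\cdot\,]_X$ for the projection onto it. A square matrix $M$ is *monotone* if $M+M^T$ is positive semidefinite.

## 2. A Convergence Criterion for the Splitting Algorithm

The following is in force throughout this section and Appendix A.

**Assumption A:** $\Pi:\Re^r\to\Re^r$ is single valued, continuous and monotone.

For $\kappa\ge0$, let $\mathcal M(\kappa)$ be the set of $r\times r$ matrices $M$ such that

$$0\le\langle Mu,u\rangle\le\kappa\qquad\text{for all unit vectors }u, \tag{2.1a}$$

$$\big(\langle Mu,v\rangle-\langle Mv,u\rangle\big)^2\le4\kappa\,\big(\langle Mu,u\rangle+\langle Mv,v\rangle\big)\qquad\text{for all orthonormal }u,v. \tag{2.1b}$$

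This set is closed and convex. The symmetric and skew parts of its members have norms at most $\kappa$ and $\sqrt2\kappa$, so $\|M\|\le3\kappa$.

Let $\kappa(\Pi)$ be the least $\kappa$ such that $\Pi$ is Lipschitz continuous and its Jacobian lies in $\mathcal M(\kappa)$ almost everywhere. If there is no such $\kappa$, let $\kappa(\Pi)=\infty$.

When $M$ is a Jacobian, the two parentheses in (2.1b) are the curl and the divergence in the plane of $u$ and $v$. Cocoercivity bounds the squared curl by a multiple of *each* of $\langle Mu,u\rangle$ and $\langle Mv,v\rangle$, whereas (2.1b) involves only their *sum*. If $\Pi$ is cocoercive with modulus $\beta$, then $\beta\|Mu\|^2\le\langle Mu,u\rangle$, and hence $\kappa(\Pi)\le1/\beta$.

Our main result is the following.

**Proposition 1** There are absolute constants $\varepsilon_0>0$ and $C_0$, and constants $C_r$ depending only on $r$, with the following properties. In (a)–(c), suppose that $c\,\kappa(\Pi)\le\varepsilon_0$, that $\Psi$ is maximal monotone, and that the solution set $P^*$ of (1.1) is nonempty.

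(a) For every $p(0)$, the sequence (1.2) converges to a point of $P^*$. For every $p^*\in P^*$,
$$\sup_t\|p(t)-p^*\|^2+\sum_{t=0}^\infty\|p(t+1)-p(t)\|^2\le C_r\|p(0)-p^*\|^2. \tag{2.2}$$

(b) With $\theta=C_0\sqrt{c\,\kappa(\Pi)}\le1/2$, we have for every $n\ge1$ and $p^*\in P^*$ the dimension-free bound
$$\|p(n)-p^*\|^2+\sum_{t=0}^{n-1}\|p(t+1)-p(t)\|^2\le4n^{\theta}\|p(0)-p^*\|^2.$$

(c) If there is a $\lambda$ such that $\operatorname{dist}(p,P^*)\le\lambda\|h\|$ whenever $h\in\Pi(p)+\Psi(p)$ and $\|h\|$ is sufficiently small, then the convergence is R-linear.

(d) Conversely, if $c\,\kappa(\Pi)>2$, then there exist a line segment or two-dimensional disc $X$, a vector $b$, and a point $p(0)$ such that, for $\Psi=N_X-b$, problem (1.1) is solvable but (1.2) does not converge.

Hence a fixed stepsize that works for every $\Psi$ exists if and only if $\kappa(\Pi)<\infty$. The number 2 in (d) cannot be lowered: for the gradient of a convex function, $\kappa(\Pi)$ is the Lipschitz constant, and Gabay's theorem applies whenever $c\,\kappa(\Pi)<2$. The bounds in (a) and (b) also control residuals, because (1.2) gives

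$$\operatorname{dist}\big(0,(\Pi+\Psi)(p(t+1))\big)\le 2\|p(t+1)-p(t)\|/c \tag{2.3}$$

when $c\,\kappa(\Pi)\le1/3$.

**Proof:** Parts (a) and (b) are proved in Appendix A.

(c) Let $d_t=\operatorname{dist}(p(t),P^*)$. Apply (2.2) from time $n$ onward, with $p^*$ the solution nearest to $p(n)$. Together with (2.3), this gives a constant $\gamma$ such that $\sum_{t>n}d_t^2\le\gamma d_n^2$ for all large $n$. These tail sums therefore decrease geometrically. By (2.2) again, $p(n)$ is within $(1+\sqrt{C_r})d_n$ of its limit.

(d) For compact $X$, the problem with $\Psi=N_X-b$ is solvable, and (1.2) reads $p:=[p-c(\Pi(p)-b)]_X$. Suppose that this iteration converges for all segments and discs $X$, all $b$, and all starting points. We show that $\kappa(\Pi)\le2/c$.

Suppose that $\langle\Pi(q)-\Pi(p),q-p\rangle\ge(2/c)\|q-p\|^2$ for some $p\ne q$. With $X=[p,q]$ and $b=(\Pi(p)+\Pi(q))/2$, the iteration exchanges $p$ and $q$, which is impossible. Hence

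$$0\le\langle\Pi(q)-\Pi(p),q-p\rangle\le(2/c)\|q-p\|^2\qquad\forall\,p,q. \tag{2.4}$$

Let $\Pi$ be differentiable at $\bar p$, with Jacobian $M$. By (2.4), $M$ satisfies (2.1a) with $\kappa=2/c$. Suppose that (2.1b) fails for $u,v$, and let $P=[u\ v]$. Write

$$P^TMP=(d/2)I+\omega J+H,$$

where $J$ is the rotation by a right angle and $H$ is symmetric with zero trace. Monotonicity gives $\|H\|\le d/2$, and the failure of (2.1b) means that $c\omega^2>2d$. The smallest singular value of $I-cP^TMP$ is therefore at least

$$\big((1-cd/2)^2+c^2\omega^2\big)^{1/2}-cd/2>1.$$

So there are $\gamma>1$ and $\rho>0$ such that

$$\|z-cP^T(\Pi(\bar p+Pz)-\Pi(\bar p))\|\ge\gamma\|z\|\qquad\text{for }\|z\|\le\rho.$$

Take $X=\{\bar p+Pz\mid\|z\|\le\rho\}$ and $b=\Pi(\bar p)$. In the coordinate $z$, the iteration sends a point of norm $s$ to a point of norm at least $\min\{\gamma s,\rho\}$. Thus $\bar p$ is an isolated solution. The solution set is convex, so $\bar p$ is the only solution. A sequence started on the rim of $X$ stays there and cannot converge, since its limit would be a solution. This contradiction shows that $M\in\mathcal M(2/c)$.

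It remains to see that $\Pi$ is Lipschitz continuous. A continuous monotone map is differentiable almost everywhere [12]. By (2.4) and polarization, the symmetric part of the distributional Jacobian of $\Pi$ is a bounded function. By Korn's theorem [7, Ch. III], a locally square integrable vector field with locally square integrable symmetric gradient belongs to $W^{1,2}_{\rm loc}$. The weak Jacobian then agrees almost everywhere with the classical one, which has norm at most $6/c$. Hence $\Pi$ is Lipschitz continuous. Q.E.D.

The criterion is easy to check in several cases where cocoercivity can fail.

**Proposition 2** Let $\Pi$ be Lipschitz continuous with constant $\Lambda$, and let $0<\mu\le\Lambda$.

(a) Write $p=(x,y)$ and $\Pi=(\Pi_1,\Pi_2)$. Suppose that $\langle\Pi(p)-\Pi(\tilde p),p-\tilde p\rangle\ge\mu\|x-\tilde x\|^2$ for all $p,\tilde p$, and that $\Pi_2(x,\cdot)$ is cocoercive with modulus $1/\Lambda$ for each $x$. Then $\kappa(\Pi)\le8\Lambda^2/\mu$.

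(b) If the two smallest eigenvalues of the symmetric part of the Jacobian have sum at least $\mu$ almost everywhere, then $\kappa(\Pi)\le\Lambda^2/\mu$.

(c) If $\Pi(p)=Mp+w$, then $\kappa(\Pi)<\infty$ if and only if $\langle Mu,v\rangle=0$ for all $u,v$ in the null space of $M+M^T$.

**Proof:** Let $M$ be a Jacobian of $\Pi$, let $W$ be its skew part, and consider the seminorm $|u|_M=\langle Mu,u\rangle^{1/2}$. Condition (2.1b) says that $\langle Wu,v\rangle^2\le\kappa(|u|_M^2+|v|_M^2)$.

For (a), split $u=u'+u''$ into its $x$ and $y$ parts, and likewise $v$. Then $\|u'\|\le|u|_M/\sqrt\mu$, and so $|u''|_M\le2\sqrt{\Lambda/\mu}\,|u|_M$. Hence

$$|\langle Wu,v\rangle|\le\Lambda(\|u'\|+\|v'\|)+\tfrac12\sqrt\Lambda\,(|u''|_M+|v''|_M)\le\frac{2\Lambda}{\sqrt\mu}(|u|_M+|v|_M).$$

For (b), use $\|W\|\le\Lambda$ and $|u|_M^2+|v|_M^2\ge\mu$.

In (c), necessity follows from (2.1b). For sufficiency, apply (a) with $y$ the component of $p$ in the null space. Then $\Pi_2$ does not depend on $y$. Q.E.D.

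[For comparison, a monotone matrix $M$ is cocoercive if and only if $Mu=0$ for all $u$ in that null space. In (b), the direction in which strong monotonicity fails may vary from point to point.]

## 3. Application to Saddle Point Problems and Separable Variational Inequalities

Consider the method of Arrow and Hurwicz [2], with simultaneous updates and a single stepsize:

$$x(t+1)=[x(t)-c\nabla_x\phi(x(t),y(t))]_X,\qquad y(t+1)=[y(t)+c\nabla_y\phi(x(t),y(t))]_Y. \tag{3.1}$$

**Proposition 3** Let $\phi:\Re^n\times\Re^m\to\Re$ have a $\Lambda$-Lipschitz gradient. Suppose that $\phi(x,y)-\mu\|x\|^2/2$ is convex in $x$ and concave in $y$ for some $\mu>0$, and that $\phi$ has a saddle point on a product $X\times Y$ of closed convex sets. If $0<c\le\varepsilon_0\mu/(8\Lambda^2)$, then (3.1) converges to a saddle point.

**Proof:** Take $\Pi=(\nabla_x\phi,-\nabla_y\phi)$ and $\Psi=N_{X\times Y}$. A $\Lambda$-Lipschitz gradient of a convex function is cocoercive with modulus $1/\Lambda$ [3], so Propositions 2(a) and 1(a) apply. Q.E.D.

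The coupling may be nonlinear, and neither strict concavity nor uniqueness of the saddle point is assumed. The stepsize has the same order $\mu/\Lambda^2$ as in the strongly convex, strongly concave case.

Next consider the separable problem of finding $(x,z,p)$ such that

$$A^Tp\in F(x)+N_X(x),\qquad B^Tp\in G(z),\qquad Ax+Bz=b. \tag{3.2}$$

These are the optimality conditions of the variational inequality treated in [16, §7]. The method given there solves a variational inequality in $x$ exactly before each update of $z$.

**Assumption B:**

(a) Problem (3.2) has a solution.

(b) $X$ is closed and convex, and $G$ is maximal monotone.

(c) $F:\Re^n\to\Re^n$ is strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $\Lambda_F$.

We replace the subproblem in $x$ by one projection, which can be carried out in parallel with the update of $z$:

$$x(t+1)=\big[x(t)-c\big(F(x(t))-A^Tp(t)\big)\big]_X, \tag{3.3a}$$

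$$0\in G(z(t+1))-B^T\big[p(t)+c(b-Ax(t)-Bz(t+1))\big]+(z(t+1)-z(t))/c, \tag{3.3b}$$

$$p(t+1)=p(t)+c(b-Ax(t)-Bz(t+1)). \tag{3.3c}$$

If $G$ is the subdifferential of a convex function, (3.3b) minimizes the augmented Lagrangian plus a proximal term.

**Proposition 4** Under Assumption B, if $0<c\le\varepsilon_0\mu/(8(\Lambda_F+\|A\|)^2)$, then $\{(x(t),z(t),p(t))\}$ converges to a solution of (3.2).

**Proof:** The iteration is (1.2) with

$$\Pi(x,z,p)=(F(x)-A^Tp,\;0,\;Ax-b),\qquad\Psi(x,z,p)=(N_X(x),\;G(z)-B^Tp,\;Bz).$$

The operator $\Ps i$ is maximal monotone, being a maximal monotone operator plus a skew linear map. Apply Proposition 2(a) with $y=(z,p)$, and then Proposition 1(a). Q.E.D.

## 4. Application to Linear Complementarity Problems

Consider the problem of finding $p$ with

$$p\ge0,\qquad(K+L)p+w\ge0,\qquad\langle(K+L)p+w,p\rangle=0. \tag{4.1}$$

The matrix splitting algorithm takes for $p(t+1)$ the solution of the linear complementarity problem with matrix $\omega I+L$ and vector $w-(\omega I-K)p(t)$. In [16, §6] both $K$ and $L$ are symmetric.

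**Proposition 5** Let $K$ be monotone, with $\langle Ku,v\rangle=0$ for all $u,v$ in the null space of $K+K^T$. There is an $\bar\omega$, depending only on $K$, with the following property. For every fixed $\omega>\bar\omega$, every monotone $L$, and every $w$ for which (4.1) is solvable, the iterates converge R-linearly to a solution.

**Proof:** Take $\Pi(p)=Kp+w$, $\Psi=L+N_{\Re^r_+}$ and $c=1/\omega$. By Proposition 2(c), $\kappa(\Pi)$ is finite. The multifunction $(\Pi+\Psi)^{-1}$ is polyhedral and hence locally upper Lipschitz [14], which is the hypothesis of Proposition 1(c). Q.E.D.

The condition on $K$ holds, for example, for every monotone $K$ with $\operatorname{rank}(K+K^T)\ge r-1$.

## 5. Dynamic Stepsizes

For cocoercive $\Pi$, Tseng [16] showed that the stepsize may vary arbitrarily in a compact subinterval of $(0,2\beta)$. For linear operators this has a converse.

**Proposition 6** Let $M$ be a monotone $r\times r$ matrix that is not cocoercive, and let $\Pi(p,p')=(Mp,Mp')$ on $\Re^{2r}$. For any positive $c_1\ne c_2$, there is a maximal monotone $\Psi$ with $0\in\Psi(0)$ such that (1.2), with stepsizes $c_1,c_2,c_1,c_2,\ldots$, has an unbounded orbit.

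**Proof:** Choose a unit vector $v$ with $(M+M^T)v=0$ and $a=\|Mv\|>0$. Let $u=Mv/a$ and $q=\langle Mu,u\rangle\ge0$. Then $u\perp v$. Identify $\Re^{2r}$ with $\mathbb C^r$, and let $V=\{xu+yv\mid x,y\in\mathbb C\}$. The compression of $\Pi$ to $V$ is $(x,y)\mapsto(qx+ay,-ax)$.

Fix $\omega>q$. For real $\tau$, let $\Psi$ be the sum of $N_V$ and the skew map $(x,y)\mapsto(i\omega x-ay,\;ax+i\tau y)$. The increments in one step from $(x,y)\in V$ satisfy

$$(1/c+i\omega)\Delta x-a\Delta y=-(q+i\omega)x,\qquad a\Delta x+(1/c+i\tau)\Delta y=-i\tau y. \tag{5.1}$$

Put $m_j=1/c_j+a^2c_j$. At $\tau=0$, step $j$ fixes $(0,1)$ and multiplies $x$ by $(m_j-q)/(m_j+i\omega)$, which has modulus less than one. For small $\tau$, the two-step map therefore has a simple eigenvalue $\lambda=1+O(\tau)$ with eigenvector $(x_1,1)$, where $x_1=O(\tau)$.

Follow the two steps from this eigenvector. Up to errors $O(\tau^2)$, we have $\Delta x_2=-\Delta x_1$ and, by (5.1),

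$$\Delta y_j=-c_j(i\tau+a\Delta x_j),\qquad(m_j+i\omega)\Delta x_j+iac_j\tau=-(q+i\omega)x_j,\qquad j=1,2.$$

Subtract the two instances of the second equation and use $x_2=x_1+\Delta x_1$. With $\gamma=m_1+m_2-q$, this gives $\Delta x_1=-ia(c_1-c_2)\tau/(\gamma+i\omega)+O(\tau^2)$. Since $\lambda=1+\Delta y_1+\Delta y_2$,

$$\operatorname{Re}\lambda=1+\frac{a^2(c_1-c_2)^2\omega}{\gamma^2+\omega^2}\,\tau+O(\tau^2).$$

Thus $|\lambda|>1$ for small $\tau>0$. Q.E.D.

For $M=\begin{pmatrix}1&1\\-1&0\end{pmatrix}$, Proposition 2(c) gives $\kappa(\Pi)<\infty$. For this operator on $\Re^4$, every sufficiently small fixed stepsize works for all $\Psi$, but no alternating pair of distinct stepsizes does.

## Appendix A

Here we prove parts (a) and (b) of Proposition 1. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. Let $\varepsilon=c\,\kappa(\Pi)$. We assume $\varepsilon\le1/12$, and will decrease this absolute bound finitely many times.

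Fix $p^*\in P^*$, and put

$$\pi(q)=c(\Pi(p^*+q)-\Pi(p^*)),\quad p_t=p(t)-p^*,\quad y_t=\pi(p_t),\quad\xi_t=(p_t,y_t).$$

Write $\Delta f_t=f_{t+1}-f_t$, and define

$$s_{t+1}=-\Delta p_t-y_t,\qquad h_{t+1}=s_{t+1}+y_{t+1}=-\Delta p_t+\Delta y_t. \tag{A.1}$$

By (1.2), $s_t\in c(\Psi(p(t))+\Pi(p^*))$ for $t\ge1$. So the pairs $(p_t,s_t)$, together with $(0,0)$, form a monotone set. The same holds for the pairs $(p_t,y_t)$ and $(p_t,h_t)$. Since $\pi$ is $3\varepsilon$-Lipschitz,

$$\|h_{t+1}+\Delta p_t\|\le\tfrac12\|\Delta p_t\|. \tag{A.2}$$

Define the antisymmetric form

$$\sigma\big((p,y),(p',y')\big)=\langle y,p'\rangle-\langle y',p\rangle,$$

and let

$$G(n)=\|p_0\|^2-\sum_{t<n}\sigma(\xi_t,\xi_{t+1}),\qquad U(n)=\max_{0\le t\le n}G(t).$$

Taking the inner product of the first equation in (A.1) with $2p_{t+1}$ gives

$$\begin{aligned}-\sigma(\xi_t,\xi_{t+1})={}&\|p_{t+1}\|^2-\|p_t\|^2+\|\Delta p_t\|^2-\langle\Delta y_t,\Delta p_t\rangle\\&+\langle y_t,p_t\rangle+\langle y_{t+1}+2s_{t+1},p_{t+1}\rangle .\end{aligned}$$

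Consequently

$$G(n)\ge\|p_n\|^2+\sum_{t<n}\Big(\tfrac12\|\Delta p_t\|^2+\langle h_{t+1},p_{t+1}\rangle\Big), \tag{A.3}$$

and every term on the right is nonnegative. Our task is to bound $U$. If $\varepsilon=0$ or $p_0=0$, then $U$ is constant, so we assume that both are nonzero.

### A.1. Finite sets of points on the graph

The first lemma is the only place where (2.1b) is used for more than a Lipschitz bound.

Given any $n$ points $\xi_i=(p_i,y_i)$ on the graph of $\pi$, with repetitions allowed, define their *dissipation* by

$$D=\frac1{2n^2}\sum_{i,j}D_{ij},\qquad D_{ij}=\langle y_i-y_j,p_i-p_j\rangle\ge0.$$

Call a combination $\sum_ia_i\xi_i$ *balanced* if $\sum_ia_i=0$ and $|a_i|\lesssim1/n$.

**Lemma A.1** Any two balanced combinations $\xi'=(p',y')$ and $\xi''=(p'',y'')$ satisfy

$$\|y'\|\lesssim\varepsilon\|p'\|+\sqrt{\varepsilon D},\qquad|\sigma(\xi',\xi'')|\lesssim\sqrt{\varepsilon D}\,(\|p'\|+\|p''\|). \tag{A.4}$$

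**Proof:** Since $\mathcal M(\varepsilon)$ is closed and convex, we may mollify $\pi$ and pass to the limit with the $p_i$ fixed. So assume that $\pi$ is smooth. By scaling, assume also that the coefficients $a_i'$ and $a_i''$ are at most $1/n$ in absolute value.

Let $P=[p'\ p'']$, $Y=[y'\ y'']$ and $N=P^TY$. For $w\in\Re^2$ and $a_i=w_1a_i'+w_2a_i''$, we have $\langle Nw,w\rangle=-\frac12\sum_{i,j}a_ia_jD_{ij}$. Hence

$$|\langle Nw,w\rangle|\le2\|w\|^2D. \tag{A.5}$$

For $z\in\Re^2$ with $\|z\|\le1/2$, the weights $\rho_i=1/n+z_1a_i'+z_2a_i''$ lie in $[0,2/n]$ and sum to one. Let $(\bar p(z),\bar y(z))=\sum_i\rho_i\xi_i$. Averaging the inequalities $\langle\pi(q)-y_i,q-p_i\rangle\ge0$ with these weights gives

$$\langle\pi(q)-\bar y(z),q-\bar p(z)\rangle\ge-\tfrac12\sum_{i,j}\rho_i\rho_jD_{ij}\ge-4D\qquad\forall\,q. \tag{A.6}$$

Let $g(z)=\pi(\bar p(z))-\bar y(z)$. Take $q=\bar p(z)-g(z)/(2\varepsilon)$ in (A.6). By (2.1a), we obtain $\|g(z)\|^2\le16\varepsilon D$. Comparing $z=(0,0)$ with $z=(1/2,0)$ proves the first inequality in (A.4).

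Now let $\|z\|,\|w\|\le1/4$, and use (A.6) at $z+w$ with $q=\bar p(z)$. This gives

$$\langle P^Tg(z),w\rangle\le4D+\langle Nw,w\rangle\le5D.$$

So $\|P^Tg(z)\|\le20D$ on the disc $\|z\|\le1/4$. By the divergence theorem, the average over this disc of the Jacobian of $P^Tg$ has norm $\lesssim D$. That average is $P^TMP-N$, where $M\in\mathcal M(\varepsilon)$ is an average of Jacobians of $\pi$. In view of (A.5), $\operatorname{tr}(P^TMP)\lesssim D$.

We claim that

$$\big(\langle Mp',p''\rangle-\langle Mp'',p'\rangle\big)^2\le4\varepsilon\operatorname{tr}(P^TMP)\operatorname{tr}(P^TP).$$

Both sides are unchanged when $P$ is multiplied on the right by a rotation. We may thus suppose that its columns are orthogonal, and then the claim follows from (2.1b).

With $\nu=\|p'\|+\|p''\|$, we conclude that

$$|\sigma(\xi',\xi'')|=|N_{21}-N_{12}|\lesssim D+\sqrt{\varepsilon D}\,\nu.$$

The first inequality in (A.4) also gives $|\sigma(\xi',\xi'')|\lesssim\varepsilon\nu^2+\sqrt{\varepsilon D}\,\nu$. Since $\min\{D,\varepsilon\nu^2\}\le\sqrt{\varepsilon D}\,\nu$, the second inequality in (A.4) follows. Q.E.D.

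### A.2. Regularity of the iterates

Fix integers $T,t_0,t_1$ with

$$1\le T\le t_0<t_1\le t_0+3T,\qquad\text{and let }R^2=U(t_1+T). \tag{A.7}$$

We shall choose integers $a\in(t_0-T,t_0]$ and $b\in[t_1,t_1+T)$ and *freeze* the sequences $p,y,s$ outside $[a,b]$. That is, we give them their values at $a$ for all integers $t\le a$, and their values at $b$ for all $t\ge b$. In this subsection and in the proof of Lemma A.3, these letters denote the frozen sequences unless stated otherwise. We write $\|\cdot\|_2$ for the $\ell^2$ norm in $t$.

The letter $k$ always ranges over $1,2,4,\ldots$. Let $(Sf)_t=f_{t+1}$, and define

$$L_k=\sum_{|m|<k}\frac{k-|m|}{k^2}S^m,\qquad Q_k=\tfrac14(2I-S^k-S^{-k}).$$

These commuting self-adjoint operators have Fourier symbols $\sin^2(k\vartheta/2)/(k\sin(\vartheta/2))^2$ and $\sin^2(k\vartheta/2)$, both with values in $[0,1]$. From the symbols,

$$L_1=I,\quad L_{2k}=(I-Q_k)L_k,\quad I-Q_{2k}=(I-2Q_k)^2,\quad Q_kL_k^2\le I-L_{2k}^2. \tag{A.8}$$

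The kernel $w_k$ of $L_k^2$ is an even probability distribution on $|m|<2k$, and $w_k(m)\gtrsim1/k$ for $|m|\le k/2$. For sequences that are constant near $+\infty$ and near $-\infty$, put

$$[f,g]_k=\sum_t\langle f_t,((I-L_k^2)g)_t\rangle=\tfrac12\sum_mw_k(m)\sum_t\langle f_{t+m}-f_t,g_{t+m}-g_t\rangle .$$

This form is symmetric and shift invariant. Let

$$V_k=[\Delta p,\Delta p]_k\ge0,\qquad E_k=[y,p]_k\ge0,\qquad W_k=[y,\Delta p]_k.$$

All three vanish at $k=1$.

Let $D_k(t)$ be the dissipation of the points $\xi_{t+i}$, $|i|\le6k$. The lower bound on $w_{32k}$ gives

$$\sum_tD_k(t)\lesssim E_{32k}. \tag{A.9}$$

Finally, since $Q_k=-\frac14(I-S^{-k})(I+S+\cdots+S^{k-1})\Delta$,

$$\|Q_kL_kp\|_2\le\tfrac k2\,\|Q_k^{1/2}L_k\Delta p\|_2. \tag{A.10}$$

**Lemma A.2** If $\varepsilon$ is sufficiently small, $a$ and $b$ can be chosen so that

$$E_k+V_k\lesssim R^2(k/\sqrt T)^{3/2}\qquad\text{for all }k. \tag{A.11}$$

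**Proof:** Let $e=Ss+y+\Delta p$. By (A.1), $e_t$ equals $h_a$ for $t<a$, zero for $a\le t<b$, and $h_b$ for $t\ge b$. Monotonicity gives $[Ss,Sp]_k\ge0$, and shift invariance gives $[\Delta p,Sp]_k=V_k/2$. Hence

$$\tfrac12V_k+E_k+W_k\le[e,Sp]_k. \tag{A.12}$$

*The right side of (A.12).* Let $g_t$ be the length $\|\Delta p_t\|$ of the original step for $0\le t<t_1+T$, and let $g_t=0$ otherwise. By (A.3), $\sum_tg_t^2\le2R^2$. Since $e$ changes value only at $a$ and $b$, (A.2) gives

$$|[e,Sp]_k|\lesssim\beta_k(a)+\beta_k(b),\qquad\beta_k(n)=k\,g_{n-1}\min\Big\{R,\sum_{|i|\le2k}g_{n+i}\Big\}.$$

By the Cauchy–Schwarz inequality, the sum of $\beta_k(n)$ over $T$ consecutive integers $n$ is $\lesssim kR^2\min\{\sqrt T,k\}$. The average of $\sum_kk^{-3/2}\beta_k(n)$ over those integers is therefore $\lesssim R^2T^{-3/4}$. We can thus choose $a$ and $b$ so that

$$\sum_kk^{-3/2}|[e,Sp]_k|\lesssim R^2T^{-3/4}. \tag{A.13}$$

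*The terms $W_k$.* We combine three consecutive scales. The polynomial $4-5(1-u)^2+(1-u)^2(1-2u)^4$ has a double zero at $u=0$, so it equals $u^2q(u)$ with $q$ of degree four. By (A.8),

$$4L_k^2-5L_{2k}^2+L_{4k}^2=(Q_kL_k)^2q(Q_k).$$

Put $\zeta=(X,Y)=Q_kL_k\xi$ and $\tilde\zeta=(\tilde X,\tilde Y)=q(Q_k)\zeta$. Both have finite support. Self-adjointness and summation by parts give

$$-4W_k+5W_{2k}-W_{4k}=\sum_t\langle\tilde Y_t,\Delta X_t\rangle=\frac12\sum_t\Big(\sigma(\tilde\zeta_t,\Delta\zeta_t)-\langle\Delta Y_t,\Delta\tilde X_t\rangle\Big).$$

Both $\tilde\zeta_t$ and $k\Delta\zeta_t$ are balanced combinations of the points $\xi_{t+i}$, $|i|\le6k$. By Lemma A.1,

$$|\sigma(\tilde\zeta_t,\Delta\zeta_t)|\lesssim\sqrt{\varepsilon D_k(t)}\,\big(\|\tilde X_t\|/k+\|\Delta X_t\|\big),\qquad\|\Delta Y_t\|\lesssim\varepsilon\|\Delta X_t\|+\sqrt{\varepsilon D_k(t)}.$$

By (A.8) and (A.10), each of $\|\tilde X\|_2/k$, $\|\Delta X\|_2$ and $\|\Delta\tilde X\|_2$ is $\lesssim V_{2k}^{1/2}$. Using (A.9), we obtain

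$$|-4W_k+5W_{2k}-W_{4k}|\lesssim\sqrt\varepsilon\,(E_{32k}+V_{2k}). \tag{A.14}$$

*Summation over scales.* For the fixed frozen sequences, $E_k=O(k)$, while $V_k$ and $W_k$ are bounded. So all the following series converge absolutely. Since $W_1=0$,

$$\sum_kk^{-3/2}(-4W_k+5W_{2k}-W_{4k})=\sum_{k\ge2}\lambda_kk^{-3/2}W_k,$$

where $\lambda_2=10\sqrt2-4$ and $\lambda_k=10\sqrt2-12$ for $k\ge4$.

These coefficients are positive, so we may multiply (A.12) by $\lambda_kk^{-3/2}$ and sum. For $\Sigma=\sum_kk^{-3/2}(E_k+V_k)$, inequalities (A.13) and (A.14) then give

$$\Sigma\lesssim R^2T^{-3/4}+\sqrt\varepsilon\,\Sigma.$$

For small $\varepsilon$ the last term can be absorbed, and (A.11) follows. Q.E.D.

### A.3. The circulation

**Lemma A.3** In the setting (A.7), let $\ell$ be the length of the original path from time $t_0-T$ to time $t_1+T$, and let $\alpha=\ell/(R\sqrt T)$. Then $\alpha\lesssim1$ and

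$$U(t_1)-U(t_0)\lesssim\sqrt\varepsilon\,R^2\big(\alpha^{1/4}+T^{-1/16}\big). \tag{A.15}$$

**Proof:** The bound on $\alpha$ follows from (A.3) and the Cauchy–Schwarz inequality. Freeze the sequences as in Lemma A.2. By (A.8), $\|\Delta^2p\|_2^2\le4V_2$, so

$$\sup_t\|\Delta p_t\|^2\le2\|\Delta p\|_2\|\Delta^2p\|_2\lesssim R^2T^{-3/8}.$$

Thus $\|h_i\|\lesssim RT^{-3/16}$ for $a<i\le b$. For $i,j$ in this range,

$$\langle y_i-y_j,p_i-p_j\rangle\le\langle h_i-h_j,p_i-p_j\rangle,\qquad\langle y_i,p_i\rangle\le\langle h_i,p_i\rangle.$$

So the three points $0,\xi_i,\xi_j$ have dissipation $\lesssim R^2T^{-3/16}$, and Lemma A.1 gives

$$|\sigma(\xi_i,\xi_j)|\lesssim\sqrt\varepsilon\,R^2T^{-3/32}. \tag{A.16}$$

Since $|\sigma(\Delta\xi_a,\xi_j)|\le6\varepsilon R\|\Delta p_a\|$, this also holds for $i=a$, and hence for all integers $i,j$.

Fix $n\in[t_0,t_1]$. We must bound $G(t_0)-G(n)=\sum_{t=t_0}^{n-1}\sigma(\xi_t,\Delta\xi_t)$. Put $\xi^k=L_k\xi$ and $\zeta=\xi^k-\xi^{2k}=Q_kL_k\xi$. Bilinearity gives

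$$\begin{aligned}\sigma(\xi^k_t,\Delta\xi^k_t)-\sigma(\xi^{2k}_t,\Delta\xi^{2k}_t)={}&\sigma(\zeta_t,\Delta\xi^k_t)+\sigma(\zeta_{t+1},\Delta\xi^{2k}_t)\\&+\Delta\big[\sigma(\xi^{2k},\zeta)\big]_t .\end{aligned}\tag{A.17}$$

Let $K$ be the power of two in $[T,2T)$. Sum (A.17) over $t_0\le t<n$ and over $k<K$.

The last term telescopes in $t$. By (A.16), its total over all scales is $\lesssim\sqrt\varepsilon R^2T^{-3/32}\log(2T)$. The coefficients of $\Delta L_K$ have absolute sum $2/K$, so (A.16) also gives

$$\sum_{t=t_0}^{n-1}|\sigma(\xi^K_t,\Delta\xi^K_t)|\lesssim\sqrt\varepsilon R^2T^{-3/32}.$$

Both contributions are $\lesssim\sqrt\varepsilon R^2T^{-1/16}$.

Consider the other two terms of (A.17). The combinations $\zeta_t$, $\zeta_{t+1}$, $k\Delta\xi^k_t$ and $k\Delta\xi^{2k}_t$ are balanced on the window defining $D_k(t)$. By Lemma A.1, (A.9) and (A.10), their contribution at scale $k$ is

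$$\lesssim\sqrt{\varepsilon E_{32k}}\;\|L_k\Delta p\|_2.$$

The sequence $L_k\Delta p$ has $\lesssim T$ nonzero terms. Each has norm $\lesssim R/k$, and the norms sum to at most $\ell$. With $x=k/\sqrt T$, it follows that $\|L_k\Delta p\|_2^2\lesssim R^2\min\{\alpha/x,\,x^{-2}\}$.

By (A.11), the contribution at scale $k$ is therefore

$$\lesssim\sqrt\varepsilon\,R^2\min\{\alpha^{1/2}x^{1/4},\,x^{-1/4}\}.$$

Summing the two geometric series on either side of $x=1/\alpha$ gives $\lesssim\sqrt\varepsilon R^2\alpha^{1/4}$. Q.E.D.

From now on the sequences are again the original ones.

**Lemma A.4** There is an absolute constant $C$ such that, for sufficiently small $\varepsilon$,

$$U(t+n)\le(1+C\sqrt\varepsilon)\,U(t)\le\sqrt2\,U(t)\qquad\text{whenever }1\le n\le\max\{t,1\}.$$

**Proof:** We use induction on $n$. For $n=1$, the claim follows from $|\sigma(\xi_t,\xi_{t+1})|\le6\varepsilon U(t+1)$.

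For $n\ge2$, apply Lemma A.3 with $t_0=t$, $t_1=t+n$ and $T=\lfloor n/2\rfloor$. Since $T<n$, the induction hypothesis gives $R^2\le\sqrt2\,U(t+n)$. Hence

$$U(t+n)-U(t)\lesssim\sqrt\varepsilon\,U(t+n),$$

with an implied constant that does not depend on $C$. The claim follows. Q.E.D.

Iterating Lemma A.4 gives $U(n)\le2n^\theta\|p_0\|^2$ with $\theta=C_0\sqrt\varepsilon$. Together with (A.3), this proves Proposition 1(b).

### A.4. Counting dimensions

No constant so far depends on $r$. For $j=0,1,\ldots$, let

$$T_j=2^j,\quad I_j=\{t\mid T_j\le t<2T_j\},\quad R_j^2=U(T_j),\quad\ell_j=\sum_{t\in I_j}\|\Delta p_t\|,\quad\alpha_j=\frac{\ell_j}{R_j\sqrt{T_j}}.$$

By Lemma A.4 and (A.3), $R_j\le R_{j+1}\le2^{1/4}R_j$ and $\alpha_j\lesssim1$. For $j\ge1$, Lemma A.3 with $t_0=T_j$, $t_1=2T_j$ and $T=T_j/2$ gives

$$\log\frac{R_{j+1}}{R_j}\lesssim\alpha_{j-1}^{1/4}+\alpha_j^{1/4}+\alpha_{j+1}^{1/4}+2^{-j/16}. \tag{A.18}$$

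We now show that few of the $\alpha_j$ can be large. The reason is that the residuals in such a period are nearly orthogonal to the motion in much later periods.

**Lemma A.5** For $0<\delta\le1/2$, the number of indices $j$ with $\alpha_j\ge\delta$ is at most $C_r'\log(1/\delta)$, where $C_r'$ depends only on $r$.

**Proof:** For each such $j$, independently choose $t\in I_j$ with probability $\|\Delta p_t\|/\ell_j$, and set

$$u_j=-\Delta p_t/\|\Delta p_t\|,\qquad z_j=h_{t+1}/\|\Delta p_t\|.$$

By (A.2), $\|z_j\|\le3/2$ and $\langle z_j,u_j\rangle\ge1/2$.

Let $g$ be a positive integer, and let $i,j$ be two such indices with $i\ge g$ and $j\ge i+g$. We claim that

$$\mathbb E\,|\langle z_i,u_j\rangle|\lesssim\delta^{-2}\,2^{-3g/32}. \tag{A.19}$$

For $t\in I_i$ and $n\in I_j$, monotonicity gives

$$\langle h_{t+1},p_n\rangle\le\langle h_{t+1},p_{t+1}\rangle+\|h_n\|\,\|p_n-p_{t+1}\|.$$

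By (A.3), the positive parts of the left side have sum over $t\in I_i$ that is $\lesssim R_i^2+T_iR_j\|h_n\|$. Moreover, $\sum_{t\in I_i}h_{t+1}$ telescopes by (A.1) and has norm $\lesssim R_i$. Since $|x|=2\max\{x,0\}-x$, we get

$$\sum_{t\in I_i}|\langle h_{t+1},p_n\rangle|\lesssim R_iR_j+T_iR_j\|h_n\|.$$

Divide by $\ell_i\ge\delta R_i\sqrt{T_i}$ and sum over $n$. Using $\sum_{n\in I_j}\|h_n\|\lesssim R_j\sqrt{T_j}$ and $R_j/R_i\le2^{(j-i)/4}$, we obtain

$$\mathbb E\sum_{n\in I_j}|\langle z_i,p_n\rangle|\lesssim\frac{T_jR_j}{\delta}\Big(T_i^{-1/2}+\frac{R_j}{R_i}\sqrt{T_i/T_j}\Big)\lesssim\frac{T_jR_j}{\delta}\,2^{-g/4}. \tag{A.20}$$

To pass from positions to steps, let $\hat p$ be the frozen sequence of Lemma A.2 for $t_0=T_j$, $t_1=2T_j$ and $T=T_j/2$. On $I_j$,

$$\Delta p=\Delta L_k\hat p+(I-L_k)\Delta\hat p.$$

The coefficients of $\Delta L_k$ have absolute sum $2/k$, and only $O(k)$ indices outside $I_j$ enter the first term. Also $(I-L_k)^2\le I-L_k^2$. Therefore

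$$\sum_{n\in I_j}|\langle z_i,\Delta p_n\rangle|\lesssim\frac1k\sum_{n\in I_j}|\langle z_i,p_n\rangle|+R_j+\sqrt{T_jV_k}.$$

Choose the power of two $k$ for which $x=k/\sqrt{T_j}$ lies in $(2^{-g/8-1},2^{-g/8}]$. This is possible because $T_j\ge2^{2g}$. Take expectations and divide by $\ell_j\ge\delta R_j\sqrt{T_j}$. By (A.11) and (A.20),

$$\mathbb E\,|\langle z_i,u_j\rangle|\lesssim\delta^{-1}\big(\delta^{-1}2^{-g/4}/x+T_j^{-1/2}+x^{3/4}\big),$$

which proves (A.19).

Suppose that more than $(r+1)g$ indices satisfy $\alpha_j\ge\delta$. Then we can select $r+1$ of them that are all at least $g$ and mutually at least $g$ apart. The corresponding matrix $(\langle z_i,u_j\rangle)$ is singular, because the vectors lie in $\Re^r$. Its entries are at most $3/2$ in absolute value, and its diagonal entries are at least $1/2$.

No triangular matrix has these properties. By compactness, the entries above the diagonal have absolute sum at least some $\eta_r>0$ depending only on $r$. Taking expectations and using (A.19) gives

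$$\eta_r\lesssim r^2\delta^{-2}2^{-3g/32}.$$

This is false once $g$ is a sufficiently large multiple of $\log(1/\delta)$, the multiple depending only on $r$. Q.E.D.

Apply Lemma A.5 with $\delta=2^{-m}$, $m=1,2,\ldots$. Since $\alpha_j\lesssim1$, it follows that $\sum_j\alpha_j^{1/4}$ is bounded in terms of $r$ alone. By (A.18) and Lemma A.4, so is $\sup_nU(n)/\|p_0\|^2$. Now (A.3) gives (2.2).

In particular, $\{p(t)\}$ is bounded and its steps tend to zero. The map in (1.2) is continuous, so any limit point $p^\infty$ is a fixed point and belongs to $P^*$. Apply (2.2) with $p^*=p^\infty$, starting from iterates arbitrarily close to $p^\infty$. This shows that $p(t)\to p^\infty$, and completes the proof of Proposition 1(a). Q.E.D.
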